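# Limits of Lag-Based Cholesky Regression for Stationary Covariance Structures in Longitudinal Studies

Claude

*Autonomous unpublished manuscript*

**Summary.** In Cholesky regression for longitudinal data, stationarity is often represented by letting the generalized autoregressive coefficients depend on time lag only. We study the smallest Kullback–Leibler loss attainable in this way for stationary Gaussian data at $m$ equally spaced visits, with the lag function and the innovation variances unrestricted. Suppose the true log-innovation variances fall by $A$ and $B$ on two stretches, with margins of $\ell$ visits between them and at each end. Then, subject to a rounding condition, every such estimator has loss at least $\ell\min(A,B,AB)/33$. The bound needs no spectral assumption and is best possible in $\ell$, $A$ and $B$ up to the constant. We also characterize the stationary sequences for which the loss stays bounded as $m$ grows. For Hölder spectral densities bounded away from zero we find the worst-case order, which changes at smoothness $1/4$. For random intercept and serial correlation models with measurement error on a fixed follow-up period, the loss is asymptotic to an explicit multiple of $\sqrt m$.

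**Keywords:** Canonical correlation; Covariance modelling; Hankel operator; Innovation variance; Lower bound; Modified Cholesky decomposition; Stationarity.

## 1 Introduction

The modified Cholesky decomposition turns covariance modelling into a regression problem with unconstrained parameters. Pourahmadi (1999) modelled the generalized autoregressive coefficients by polynomials in lag and the log-innovation variances by polynomials in time. Wu and Pourahmadi (2003) smoothed individual subdiagonals of the Cholesky factor. Pan, Ye and Li (2009) replaced the polynomials by unknown functions $g(t,s)$ and $q(t)$. For stationary data they reduce $g(t,s)$ to $g(t-s)$ and leave $q$ free, and both their asymptotic theory and their data analyses use this reduction. Related ideas motivate the penalties of Blake (2018) and Dallakyan and Pourahmadi (2020), which shrink towards constant subdiagonals.

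If stationarity has its usual meaning, that covariances depend on lag only, the reduction is not exact. The Durbin–Levinson recursion shows that prediction coefficients change with the number of predecessors. Baxter (1962) bounded their distance from the infinite predictor, Inoue and Kasahara (2006) represented them explicitly, and Godet (2007) compared optimal and truncated prediction under long memory. This work concerns one particular lag function, the infinite predictor, under regularity conditions. It gives no lower bound for the best lag function, which may depend on the number of visits. For compound symmetry, an infinite autoregressive representation does not even exist.

In this paper we determine how much can be gained by improving the estimators of $g(t-s)$ and $q(t)$ in any way whatever. The main result is a lower bound that holds for every positive definite stationary covariance matrix and involves only its innovation variances. It shows that a continuous, nonconstant profile $q$ forces a loss at least proportional to the number of visits. We then obtain a counterpart of the classical criterion for finite information between past and future (Ibragimov and Rozanov, 1978; Bingham, 2012), with smoothness $1/4$ in place of $1/2$. That part builds on the prediction theory of Helson and Szegő (1960) and Peller and Khrushchev (1982). To our knowledge, the optimal loss of the lag model has not previously been bounded from below or characterized.

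Section 2 defines the model and its optimal loss. Section 3 gives the lower bound and shows that it is sharp. Section 4 treats boundedness and worst-case growth, and Section 5 gives exact constants for common covariance structures. A discussion follows in Section 6, and the proofs are in the Appendices.

## 2 Lag models for stationary covariance structures

Let $y=(y_0,\ldots,y_{m-1})'\sim\mathcal N_m(0,\Sigma_m)$ be the centred responses of one subject at equally spaced visits. Throughout, $\Sigma_m$ is a positive definite Toeplitz matrix. Let $\sigma_j^2$ be the variance of $y_j$ given its $j$ predecessors, and put $q_j=\log\sigma_j^2$.

Write $\Phi_j(z)$ for the polynomial whose coefficient of $z^k$ multiplies $y_{j-k}$ in the corresponding prediction error. In terms of the partial autocorrelations $\pi_j$, the Durbin–Levinson recursion is

$$\Phi_0=1,\qquad \Phi_j(z)=\Phi_{j-1}(z)-\pi_jz^j\Phi_{j-1}(1/z),\qquad \sigma_j^2=(1-\pi_j^2)\sigma_{j-1}^2. \tag{2.1}$$

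Every sequence $\pi_j\in(-1,1)$ occurs (Bingham, 2012, Theorem 2). Hence $(q_j)$ can be any nonincreasing sequence.

A *filter* is a real sequence $a=(a_0,a_1,\ldots)$ with $a_0=1$. Let $T_a$ be the lower triangular matrix with $(j,k)$th entry $a_{j-k}$. A *lag model* is a covariance matrix

$$\Gamma=T_a^{-1}DT_a'^{-1},\qquad D=\mathrm{diag}(d_0,\ldots,d_{m-1}),\quad d_j>0. \tag{2.2}$$

This is the stationary specification of Pan, Ye and Li (2009), with $-a_k$ the value of $g$ at the $k$th lag and with no smoothness imposed. We use the Kullback–Leibler loss

$$\mathrm{KL}(\Sigma_m,\Gamma)=\tfrac12\{\mathrm{tr}(\Gamma^{-1}\Sigma_m)-\log|\Gamma^{-1}\Sigma_m|-m\},$$

which is the expected loss of log-likelihood on a new subject. Denote its infimum over (2.2) by $\Delta_m$. The residuals of a filter and their variances are

$$e_j=\sum_{k=0}^ja_ky_{j-k},\qquad v_j=\mathrm{var}(e_j)\ge\sigma_j^2.$$

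PROPOSITION 2.1. *We have*

$$2\Delta_m=\min_a\sum_{j=0}^{m-1}\log(v_j/\sigma_j^2). \tag{2.3}$$

*For fixed $m$ and $n$ independent subjects with known mean, the loss of the maximum likelihood estimator over (2.2) tends to $\Delta_m$ almost surely as $n\to\infty$.*

Proof: See Appendix A.

Every estimator of the form (2.2) has loss at least $\Delta_m$ for every data set, whatever the smoother, bandwidths or sample size. Proposition 2.1 shows that this bound is attained in the limit.

## 3 A lower bound from the innovation variances

### 3.1 A determinant inequality

Split the visits into an earlier and a later block. A good filter must nearly decorrelate the later block both marginally and conditionally on the earlier one. This constrains the canonical correlations between the blocks. Reversing time gives a second constraint on the same correlations, and comparing the two yields the following inequality.

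PROPOSITION 3.1. *For $u>0$ let $\psi(x)=\log\{(1+u)/(1+ue^{-x})\}$. For $1\le\ell<m$,*

$$4\Delta_m\ \ge\ \sum_{j=0}^{m-\ell-1}\psi(q_j-q_{j+\ell})-\sum_{s=0}^{\ell-1}\psi(q_s-q_{s+m-\ell}). \tag{3.1}$$

Proof: See Appendix A.

### 3.2 Two separated falls in the innovation variance

**Theorem 1.** Let $\ell,k,N$ be positive integers such that $N$ is a multiple of $\ell$, $\ell\le k\le N-\ell$ and $N\le m-\ell$. Put

$$A=q_{\ell-1}-q_k,\qquad B=q_{k+\ell-1}-q_N.$$

Then, for every positive definite Toeplitz matrix $\Sigma_m$,

$$\Delta_m\ \ge\ \ell\,\mathrm{artanh}\{\tanh(A/4)\tanh(B/4)\}\ \ge\ \frac{\ell}{33}\min(A,B,AB). \tag{3.2}$$

Conversely, take any $\ell\ge1$ and $A,B>0$, and let $(k,N,m)=(\ell,2\ell,3\ell)$. There is a stationary covariance with these values of $A$ and $B$ for which $\Delta_m\le\ell\min(A,B,AB)$.

Proof: See Appendix A.

COROLLARY 3.2.

(a) *$\Delta_m=0$ if and only if at most one of $\pi_1,\ldots,\pi_{m-1}$ is nonzero.*

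(b) *Let the covariance depend on $m$, and suppose $q_{\lfloor mt\rfloor}\to q(t)$ for $0<t<1$, where $q$ is continuous and nonconstant. Then $\liminf\Delta_m/m>0$.*

(c) *For a fixed stationary sequence with $q_0-q_j\sim cj^\gamma$, where $c,\gamma>0$, we have $\Delta_m\asymp m^{1+\gamma}$. This is also the order of the loss under working independence.*

Proof: See Appendix A.

Part (a) can also be read off from (2.1), and Theorem 1 is its quantitative form. Part (c) applies with $\gamma=1$ when the spectral density is positive and continuous on a proper closed arc and zero elsewhere (Rosenblatt, 1957). For these band-limited sequences, the best lag model has loss of order $m^2$ and improves on working independence by at most a constant factor.

## 4 Asymptotic properties

In this section $(y_t)_{t\in\mathbb Z}$ is a fixed stationary sequence with every $\Sigma_m$ positive definite. Its spectral measure is otherwise arbitrary. Spectral densities $w$ are taken with respect to $d\omega/2\pi$. By (2.3), $\Delta_m$ is nondecreasing in $m$.

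Let $\sigma^2=\lim\sigma_j^2$. When $\sigma>0$, let $\varepsilon_t$ and $\tilde\varepsilon_t$ be the standardized errors in predicting $y_t$ from its entire past and from its entire future. Define

$$\beta_l=\mathrm{cov}(\varepsilon_l,\tilde\varepsilon_0),\qquad H=(\beta_{j+k+1})_{j,k\ge0},\qquad V=\sum_{\substack{j,k\ge0\\ j\ne k}}\Big(\sum_{l\ge1}\beta_{j+l}\beta_{k+l}\Big)^2.$$

The $\beta_l$ are the phase coefficients of prediction theory, and $V$ is the sum of squared off-diagonal entries of $H^2$. Let $\mathcal B$ be the Besov space $B_{4,4}^{1/4}$ of functions $\phi$ on the circle with

$$\iint\frac{|\phi(\omega)-\phi(\omega')|^4}{|e^{i\omega}-e^{i\omega'}|^2}\,d\omega\,d\omega'<\infty.$$

**Theorem 2.**

(a) $\Delta_m$ is bounded if and only if the spectral measure is absolutely continuous, $1/w$ is integrable and $V<\infty$. In that case $I-H^2$ is invertible and

$$\lim_m\Delta_m=-\tfrac12\lim_m\log|R_m|,$$

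where $R_m$ is the correlation matrix formed from the leading $m\times m$ block of $(I-H^2)^{-1}$.

(b) If the spectral measure is absolutely continuous and $\log w\in\mathcal B$, then $\Delta_m$ is bounded.

(c) The converse of (b) holds if, for some $c>0$ and all large $j$,

$$\sigma_{2j}^2-\sigma^2\ge c(\sigma_j^2-\sigma^2). \tag{4.1}$$

It can fail without (4.1).

Proof: See Appendix B.

The next result gives the growth rate below the critical smoothness. For $0<\alpha<1$, let $\mathcal W_\alpha$ consist of the even spectral densities with $1/2\le w\le2$ and $|w(\omega)-w(\omega')|\le|\omega-\omega'|^\alpha$.

**Theorem 3.** For $m\ge5$, with constants depending only on $\alpha$,

$$\sup_{w\in\mathcal W_\alpha}\Delta_m\asymp\begin{cases}m^{1-4\alpha},&\alpha<1/4,\\ \log m,&\alpha=1/4,\\ 1,&\alpha>1/4.\end{cases}$$

For each $\alpha$, a single density attains this order for all $m\ge5$.

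Proof: See Appendix C.

## 5 Common covariance structures

### 5.1 Serial correlation with measurement error

Consider $m$ visits in a fixed follow-up period, with

$$y_j=U(j/m)+S(j/m)+\xi_j,\qquad j=0,\ldots,m-1. \tag{5.1}$$

The three components are independent, centred and Gaussian, and satisfy the following conditions.

(i) *The errors $\xi_j$ are independent with variance one.*

(ii) *$U$ has covariance function $\tau_1e^{-\theta|t|}$, where $\tau_1\ge0$ and $\theta>0$.*

(iii) *$S$ is stationary, with covariance function satisfying $C_0(0)-C_0(t)=o(|t|)$ as $t\to0$.*

Any positive error variance reduces to (i) by scaling. Condition (iii) allows a random intercept, a Gaussian correlation function, or their sum. Thus (5.1) covers the usual exponential and Gaussian versions of the model of Diggle (1988).

**Theorem 4.** Suppose (i)–(iii) hold, and put $b=2\theta\tau_1$ and $\tau=\tau_1+C_0(0)$. If $\tau>0$, then

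$$\lim_{m\to\infty}\frac{\Delta_m}{\sqrt m}=\int_0^1\Big[\{bs^2+\log(1+\tau s^2)\}^{1/2}-b^{1/2}s\Big]ds>0. \tag{5.2}$$

Proof: See Appendix D.

### 5.2 Compound symmetry

Compound symmetry with correlation $\varrho\in(0,1)$ is the case $b=0$, $\tau=\varrho/(1-\varrho)$. Hence

$$\Delta_m\sim\sqrt m\int_0^1\Big\{\log\Big(1+\frac{\varrho s^2}{1-\varrho}\Big)\Big\}^{1/2}ds.$$

For $\varrho=1/2$ the constant is about $0.45$. Here the true autoregressive coefficients in row $j$ all equal $\tau/(1+j\tau)$, so they depend on the visit number and not on the lag.

## 6 Discussion

Constant subdiagonals in the Cholesky factor and stationarity of the covariance are different restrictions, even for balanced, equally spaced data. Better smoothing cannot remove the difference. For a fixed sequence with $\sigma>0$, the loss per visit does tend to zero, as one sees by using $\Phi_p$ with a large fixed $p$ in (2.3). The total loss nevertheless diverges for compound symmetry. Under the smooth variance profiles of Corollary 3.2(b), even the loss per visit stays positive.

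These results leave open the use of the lag model as a nonstationary model in its own right. They also do not apply to the bivariate function $g(t,s)$, which together with $q$ can represent any covariance on a common grid. Theorem 1 is optimal given $\ell$, $A$ and $B$, but it need not give the right order for each covariance. For compound symmetry its bound stays bounded, which is why Theorem 4 needs a separate argument. We have not treated irregular visits.

## Appendix A. *Proofs for Sections 2 and 3*

**Proof of Proposition 2.1.** Since $|T_a|=1$ and $|\Sigma_m|=\prod\sigma_j^2$,

$$2\mathrm{KL}(\Sigma_m,\Gamma)=\sum_j(v_j/d_j+\log d_j-1-q_j).$$

The best choice is $d_j=v_j$. The minimum over $a$ is attained because $v_{m-1}$ is a positive definite quadratic form in $a$ and every term in (2.3) is nonnegative.

For any $\epsilon>0$, the sample covariance matrix eventually lies between $(1-\epsilon)\Sigma_m$ and $(1+\epsilon)\Sigma_m$, almost surely. The sample residual variances then satisfy $|\hat v_j/v_j-1|\le\epsilon$ for all $a$ and $j$. The maximum likelihood estimator minimizes $\sum\log\hat v_j$ and takes $d_j=\hat v_j$, so its loss is $\Delta_m+O(m\epsilon)$. ∎

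**Proof of Proposition 3.1.** Put $N=m-\ell$, $Y_1=(y_0,\ldots,y_{\ell-1})'$ and $Y_2=(y_\ell,\ldots,y_{m-1})'$. Their covariance matrices are $\Sigma_\ell$ and $\Sigma_N$. Let $\Sigma_{1|2}$ and $\Sigma_{2|1}$ be the conditional covariance matrices, and let $C=\Sigma_N^{-1/2}\mathrm{cov}(Y_2,Y_1)\Sigma_\ell^{-1/2}$. Then

$$\frac{|\Sigma_N+u\Sigma_{2|1}|}{|(1+u)\Sigma_N|}=\Big|I-\frac{u}{1+u}CC'\Big|=\Big|I-\frac{u}{1+u}C'C\Big|=\frac{|\Sigma_\ell+u\Sigma_{1|2}|}{|(1+u)\Sigma_\ell|}. \tag{A.1}$$

We first bound the left side from above. Take an optimal filter $a$ and the $N\times N$ matrix $T_a$. The $j$th coordinate of $T_aY_2$ is $\sum_{k\le j}a_ky_{\ell+j-k}$, which has variance $v_j$ by stationarity. It differs from $e_{j+\ell}$ by a linear function of $Y_1$, so its conditional variance given $Y_1$ is at most $v_{j+\ell}$. Hadamard's inequality gives

$$|\Sigma_N+u\Sigma_{2|1}|\le\prod_{j<N}(v_j+uv_{j+\ell})\le\prod_{j<N}(\sigma_j^2+u\sigma_{j+\ell}^2)\frac{v_j}{\sigma_j^2}\frac{v_{j+\ell}}{\sigma_{j+\ell}^2},$$

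where we used $v_j\ge\sigma_j^2$. By (2.3), the logarithm of the left side of (A.1) is therefore at most

$$4\Delta_m-\sum_{j<N}\psi(q_j-q_{j+\ell}).$$

For the right side, list $Y_1$ in reverse order. The determinant of a positive definite matrix $M$ is the product of its Cholesky pivots. The $s$th pivot is the minimum of $x'Mx$ over vectors with $x_s=1$ and $x_i=0$ for $i>s$, so it is superadditive in $M$.

Reversing time leaves a symmetric Toeplitz matrix unchanged. Hence the pivots of $\Sigma_\ell$ are $\sigma_s^2$, and those of $\Sigma_{1|2}$ are

$$\mathrm{var}(y_{\ell-1-s}\mid y_{\ell-s},\ldots,y_{m-1})=\sigma_{s+N}^2.$$

Thus $|\Sigma_\ell+u\Sigma_{1|2}|\ge\prod_{s<\ell}(\sigma_s^2+u\sigma_{s+N}^2)$. The logarithm of the right side of (A.1) is at least $-\sum_{s<\ell}\psi(q_s-q_{s+N})$, and (3.1) follows. ∎

**Proof of Theorem 1.** By (2.3), discarding final visits cannot increase $\Delta_m$, so we may take $m=N+\ell$. The function $\psi$ is concave and vanishes at zero. It is therefore subadditive on $[0,\infty)$, and $\psi(x)+\psi(x')-\psi(x+x')$ is nondecreasing in each of $x,x'\ge0$.

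Group the first sum in (3.1) along the chains $s,s+\ell,\ldots,s+N$ for $0\le s<\ell$. Each chain has a member $j$ in $[k,k+\ell-1]$. For that member, $q_s-q_j\ge A$ and $q_j-q_{s+N}\ge B$. Applying subadditivity on either side of $j$ gives

$$4\Delta_m\ge\ell\{\psi(A)+\psi(B)-\psi(A+B)\}=\ell\log\frac{(1+u)(1+ue^{-A-B})}{(1+ue^{-A})(1+ue^{-B})}.$$

With $u=e^{(A+B)/2}$ we obtain

$$\Delta_m\ge\frac\ell2\log\frac{\cosh\{(A+B)/4\}}{\cosh\{(A-B)/4\}},$$

which is the first inequality in (3.2). If $A\le B$, the right side equals

$$\frac\ell2\int_{(B-A)/4}^{(B+A)/4}\tanh x\,dx\ \ge\ \frac{\ell A}8\tanh(B/4)\ \ge\ \frac{\tanh(1/4)}8\,\ell A\min(1,B).$$

Since $\tanh(1/4)/8>1/33$, the second inequality follows. The case $B\le A$ is symmetric.

For the converse, take $\sigma_0^2=1$, $\pi_\ell^2=1-e^{-A}$, $\pi_{2\ell}^2=1-e^{-B}$, and all other partial autocorrelations zero. The filter $\Phi_\ell$ is exact in rows $j<2\ell$ and gives $2\Delta_{3\ell}\le\ell B$. The filter

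$$\Phi_{2\ell}(z)=1-\pi_\ell(1-\pi_{2\ell})z^\ell-\pi_{2\ell}z^{2\ell}$$

is exact except in rows $\ell\le j<2\ell$, where $v_j=e^{-A}+\pi_\ell^2\pi_{2\ell}^2$. It gives

$$2\Delta_{3\ell}\le\ell\log\{1+(e^A-1)(1-e^{-B})\}.$$

This is at most $\ell A$, and at most $2\ell AB$ when $A\le1$. When $A>1$ we have $B<AB$. Together these bounds prove the claim. ∎

**Proof of Corollary 3.2.** (a) If $\pi_k\pi_N\ne0$ for some $1\le k<N<m$, apply Theorem 1 with $\ell=1$. If only $\pi_k$ can be nonzero, the filter $1-\pi_kz^k$ is exact.

(b) Choose $0<t_1<t_2<t_3<t_4<1$ with $q(t_1)>q(t_2)$ and $q(t_3)>q(t_4)$. Fix $0<\epsilon<\min\{t_1,t_3-t_2,(1-t_4)/2\}$. Take $\ell=\lfloor\epsilon m\rfloor$, $k=\lfloor mt_2\rfloor$, and $N$ the least multiple of $\ell$ that is at least $mt_4$. Then $A$ and $B$ stay bounded away from zero.

(c) Take $\ell=\lfloor m/5\rfloor$, $k=2\ell$ and $N=4\ell$, so that $A,B\asymp m^\gamma$. For the upper bound, the filter $(1,0,0,\ldots)$ has loss $\frac12\sum_{j<m}(q_0-q_j)\asymp m^{1+\gamma}$. ∎

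## Appendix B. *Proof of Theorem 2*

We work in the Hilbert space spanned by the $y_t$, and write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Let $\mathcal P$ and $\mathcal F$ be the closed spans of $\{y_t:t<0\}$ and $\{y_t:t\ge0\}$, with orthogonal projections $P_{\mathcal P}$ and $P_{\mathcal F}$. We use two published results.

* If the maximal correlation between $\mathcal P$ and $\mathcal F$ is less than one, then the spectral measure is absolutely continuous and $1/w$ is integrable (Helson and Szegő, 1960).
* For a purely nondeterministic sequence, $P_{\mathcal F}P_{\mathcal P}P_{\mathcal F}$ is Hilbert–Schmidt if and only if $w=|p|^2e^\phi$, where $\phi\in\mathcal B$ is real and $p$ is a polynomial with all its zeros on the unit circle (Peller and Khrushchev, 1982; Peller, 2003, Chapter 9).

Functions in $\mathcal B$ have vanishing mean oscillation, so $e^{\pm\phi}$ are integrable by the John–Nirenberg inequality.

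When $\sigma>0$, the families $\{\varepsilon_j\}_{j\ge0}$ and $\{\tilde\varepsilon_{-1-j}\}_{j\ge0}$ are orthonormal bases of $\mathcal P^\perp$ and $\mathcal F^\perp$. Let $Q:\mathcal F\to\mathcal P^\perp$ be the restriction of the orthogonal projection. In the basis $\{\varepsilon_j\}$,

$$QQ^*=I-H^2. \tag{B.1}$$

Factorizations of this kind are standard; see Golinskii *et al.* (2011). The diagonal of $H^2$ is $\Lambda=\mathrm{diag}(\lambda_j)$, where $\lambda_j=\sum_{l>j}\beta_l^2\downarrow0$, and $V=\|H^2-\Lambda\|_2^2$.

*Necessity in (a).* Suppose $\Delta_m\uparrow\Delta_\infty<\infty$. If $q_j\to-\infty$, Theorem 1 with $\ell=1$ would apply with $A$ and $B$ arbitrarily large. Hence $\sigma>0$.

Optimal filters satisfy $v_j\le\sigma_j^2e^{2\Delta_\infty}$, so each of their coefficients is bounded as $m\to\infty$. A diagonal subsequence converges to an infinite filter $a$. For this filter put $\eta_j=v_j/\sigma_j^2-1$. Then

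$$\sum_{j\ge0}\log(1+\eta_j)=2\Delta_\infty. \tag{B.2}$$

Indeed, passing to the limit in finite sums gives one inequality, and (2.3) gives the other. In particular $\sum\eta_j<\infty$.

For $J\ge j$, the sum $\sum_{k\le J}a_ky_{j-k}$ lies at distance $\sigma_J\eta_J^{1/2}$ from the error in predicting $y_j$ from its $J$ predecessors. It therefore converges to $\sigma\varepsilon_j$ as $J\to\infty$. Its terms with $k>j$ belong to $\mathcal P$, so

$$Qe_j=\sigma\varepsilon_j\qquad(j\ge0). \tag{B.3}$$

Let $\{f_j\}$ be the orthonormal basis of $\mathcal F$ obtained from $y_0,y_1,\ldots$ by Gram–Schmidt. Define $E$ by $e_j=\sigma_j(f_j+Ef_j)$, so that $\|E\|_2^2=\sum\eta_j<\infty$. By (B.3), $Q(I+E)=L$, where $Lf_j=(\sigma/\sigma_j)\varepsilon_j$.

The operator $L$ is invertible. Hence $I+E$ is injective, and it is invertible by the Fredholm alternative. Thus $Q$ is invertible, so the maximal correlation between $\mathcal P$ and $\mathcal F$ is less than one and the Helson–Szegő theorem applies. Finally, $Q-L=-QE$ is Hilbert–Schmidt and $LL^*$ is diagonal, so (B.1) gives $V<\infty$.

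*Sufficiency in (a).* If $1/w$ is integrable, so is $\log w$, and the sequence is purely nondeterministic. By Cauchy–Schwarz, $L^2(w)$ embeds continuously in $L^1$. An element of $\mathcal P\cap\mathcal F$ therefore has all its Fourier coefficients zero, so $Q$ is injective. The adjoint $Q^*$ is injective because $\mathcal P^\perp\cap\mathcal F^\perp=\{0\}$.

If $V<\infty$, then $H^2$ is compact. By (B.1) and the Fredholm alternative, $G=(I-H^2)^{-1}$ is bounded and $Q$ is invertible.

Write the Wold expansion as $y_t=\sum_{k\ge0}h_k\varepsilon_{t-k}$, and put $h(z)=\sum h_kz^k$. The Taylor coefficients of $\sigma/h$ form a filter satisfying (B.3). Its residuals have covariance matrix $\sigma^2(QQ^*)^{-1}=\sigma^2G$. Moreover,

$$G-(I-\Lambda)^{-1}=G(H^2-\Lambda)(I-\Lambda)^{-1}$$

is Hilbert–Schmidt, and $I\preceq G\preceq\|G\|I$. Hence $\|R_m-I\|_2$ is bounded, and the eigenvalues $\kappa_i$ of $R_m$ are at least $1/\|G\|$. Since $\sum\kappa_i=m$,

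$$2\Delta_m\le-\log|R_m|=\sum_i(\kappa_i-1-\log\kappa_i)\le C\|R_m-I\|_2^2.$$

So $\Delta_m$ is bounded. As $Q$ is injective, only one filter satisfies (B.3), and (B.2) gives the stated limit.

*Part (b).* If the spectral measure is absolutely continuous and $1/w$ is integrable, we have seen that $Q$ and $Q^*$ are injective. By polar decomposition, $H^2=I-QQ^*$ is then unitarily equivalent to $I-Q^*Q=P_{\mathcal F}P_{\mathcal P}|_{\mathcal F}$. If $\log w\in\mathcal B$, then $1/w$ is integrable and this operator is Hilbert–Schmidt. Thus $V<\infty$.

*Part (c).* Suppose $\Delta_m$ is bounded. We have

$$1-\lambda_j=\|Q^*\varepsilon_j\|^2\ge\langle\varepsilon_j,f_j\rangle^2=\sigma^2/\sigma_j^2.$$

Also $\sigma_j^2\le v_j=\sigma^2G_{jj}$ and $G-I\preceq\|G\|H^2$. Therefore

$$\lambda_j\le\sigma_j^2/\sigma^2-1\le\|G\|\lambda_j. \tag{B.4}$$

Put $X=(H^2)^{1/2}$ and $Y=\Lambda^{1/2}$. Both have orthonormal eigenbases. If $X\zeta=x\zeta$ and $Y\zeta'=x'\zeta'$, then

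$$|\langle X(X-Y)\zeta',\zeta\rangle|=x|x-x'|\,|\langle\zeta',\zeta\rangle|\le|\langle(X^2-Y^2)\zeta',\zeta\rangle|.$$

Summing squares gives $\|H(X-Y)\|_2^2=\|X(X-Y)\|_2^2\le V$. Since $H$ is symmetric and commutes with $X$,

$$\sum_{j,k}\beta_{j+k+1}^2(\lambda_j^{1/2}-\lambda_k^{1/2})^2=\|HY-YH\|_2^2\le4V.$$

Keeping only $k\ge4j$, we obtain $\sum_j\lambda_{5j}(\lambda_j^{1/2}-\lambda_{4j}^{1/2})^2\le4V$. By (4.1) and (B.4), $\lambda_{5j}\ge\lambda_{8j}\ge c'\lambda_j$ for large $j$. Hence $\sum_j(\lambda_j-\lambda_{4j})^2<\infty$.

Let $\delta_s=\lambda_{2^s}-\lambda_{2^{s+1}}$. For $2^{s-1}<j\le2^s$ we have $\delta_s\le\lambda_j-\lambda_{4j}$, so $\sum2^s\delta_s^2<\infty$. Now

$$2^{s/2}\lambda_{2^s}=\sum_{i\ge0}2^{-i/2}\,\big(2^{(s+i)/2}\delta_{s+i}\big)$$

is square summable by Young's inequality. Thus $\sum\lambda_j^2<\infty$, and $H^2$ is Hilbert–Schmidt. It follows that $w=|p|^2e^\phi$ as above. The function $1/|p|=w^{-1/2}e^{\phi/2}$ is integrable, so $p$ is constant and $\log w\in\mathcal B$.

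The example showing that (4.1) cannot be dropped is at the end of Appendix C. ∎

## Appendix C. *Proof of Theorem 3*

We show that both bounds have order $\sum_{k\le m}k^{-4\alpha}$.

*Upper bound.* Use the filter $a(z)=\sigma/h(z)$ of Appendix B. On the circle, $2\log h$ has real part $\log w$ and imaginary part its conjugate function. Conjugation is bounded on Hölder classes of order $0<\alpha<1$, so $a(z)$ has bounded Hölder norm, uniformly over $\mathcal W_\alpha$. Its Fejér mean of degree $k$ therefore approximates it uniformly within $Ck^{-\alpha}$. Both facts are in Zygmund (1959, Chapter III).

Let $M=(a_{j+l+1})_{j,l\ge0}$. The Hankel matrix of a polynomial of degree $k$ has rank at most $k$, and the norm of a Hankel matrix is at most the supremum norm of its symbol. Hence the $k$th singular value of $M$ is at most $Ck^{-\alpha}$.

Since $w$ is bounded and $a$ is square summable,

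$$e_j=\sigma\varepsilon_j-\sum_{l\ge0}a_{j+l+1}y_{-1-l}.$$

The residuals thus have covariance $\sigma^2(I+Z)$, with $0\preceq Z\preceq2\sigma^{-2}M^2\preceq4M^2$. For the leading $m\times m$ block $Z_m$, (2.3) gives

$$2\Delta_m\le\mathrm{tr}\,Z_m-\log|I+Z_m|\le\tfrac12\mathrm{tr}\,Z_m^2\le C\sum_{k\le m}k^{-4\alpha}.$$

*Lower bound.* Take positive integers $p_{s+1}\ge4p_s$ and a summable sequence $\epsilon_s\in(0,1)$. Let $\sigma_0=1$, $\pi_{p_s}=\epsilon_s$, and let all other partial autocorrelations vanish. By (2.1), on the unit circle,

$$|\Phi_{p_{s+1}}-\Phi_{p_s}|=\epsilon_{s+1}|\Phi_{p_s}|.$$

Hence $\Phi_j$ converges uniformly to a function $\Phi_\infty$ whose modulus lies between $\prod(1-\epsilon_s)$ and $\prod(1+\epsilon_s)$. The autoregressive density $\sigma_j^2/|\Phi_j|^2$ reproduces the autocovariances up to lag $j$. The spectral density is therefore $w=\sigma^2/|\Phi_\infty|^2$.

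Now choose $p_s=4^s$ and $\epsilon_s=\epsilon4^{-s\alpha}$ for $s\ge0$. Bernstein's inequality for the derivative of a polynomial gives

$$|\Phi_\infty(e^{i\omega})-\Phi_\infty(e^{i\omega'})|\le C\epsilon\sum_s4^{-s\alpha}\min(1,4^s|\omega-\omega'|)\le C'\epsilon|\omega-\omega'|^\alpha.$$

Thus $w\in\mathcal W_\alpha$ for small $\epsilon$.

Fix $p=4^s$ with $5p\le m$. By (2.1), the coefficient of $z^{3p}$ in $\Phi_j$ is zero for $3p\le j<4p$, and is $\epsilon_s\epsilon_{s+1}$ for $4p\le j<5p$. Whatever the filter, $a_{3p}$ differs from one of these values by at least $\epsilon_s\epsilon_{s+1}/2$. Also,

$$v_j-\sigma_j^2=\int\Big|\sum_{k\le j}a_ke^{ik\omega}-\Phi_j(e^{i\omega})\Big|^2w(\omega)\frac{d\omega}{2\pi}, \tag{C.1}$$

where $w\ge1/2$ and $\sigma_j\le1$. The ranges of rows are disjoint for different $s$, so

$$2\Delta_m\ge\sum_{s:\,5\cdot4^s\le m}4^s\log(1+\epsilon_s^2\epsilon_{s+1}^2/8)\ge c\sum_{k\le m}k^{-4\alpha}.$$

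This proves Theorem 3. ∎

*The example for Theorem 2(c).* In the same construction take $p_0=2$, $p_{s+1}=p_s^4$ and $\epsilon_s=p_s^{-1/4}$, and use the filter $\Phi_\infty$. The difference $\Phi_{p_{s+1}}-\Phi_{p_s}$ involves only degrees from $p_{s+1}-p_s$ to $p_{s+1}$. Hence (C.1) vanishes except for $p_{s+1}-p_s\le j<p_{s+1}$, where it is $O(\epsilon_{s+1}^2)$. Since $\sum p_s\epsilon_{s+1}^2=\sum p_s^{-1}<\infty$, the loss is bounded.

However,

$$\sum_j(\sigma_j^2-\sigma^2)^2\ge c\sum_{s\ge1}(p_s-p_{s-1})\epsilon_s^4=\infty.$$

By (B.4), $H^2$ is not Hilbert–Schmidt, and so $\log w\notin\mathcal B$. ∎

## Appendix D. *Proof of Theorem 4*

Put $r=\sqrt m$, $W(s)=bs^2+\log(1+\tau s^2)$ and $F(s)=\int_0^sW(t)^{1/2}dt$. By (2.3), it suffices to prove

$$r^{-1}\min_a\sum_{j<m}\log v_j\to2F(1),\qquad r^{-1}\sum_{j<m}q_j\to\sqrt b. \tag{D.1}$$

For the first limit we reduce to a one-dimensional energy and use the elementary bound familiar from Modica and Mortola (1977).

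*Expansion of the residual variances.* Fix $K>0$, let $L=\lceil Kr\rceil$, and write $s_k=a_0+\cdots+a_k$. Consider filters, depending on $m$, with

$$\sum_{k=1}^La_k^2=O(1/r). \tag{D.2}$$

Then $\sum_{k\le L}|a_k|=O(1)$ and $\max_{1\le k\le L}|a_k|\to0$. Among the first $L$ visits, all covariances of $U+S$ equal $\tau+o(1)$. Therefore, uniformly in $j<L$,

$$v_j=1+\tau s_j^2+o(1). \tag{D.3}$$

Write $U_j=U(j/m)=\rho U_{j-1}+\zeta_j$, where $\rho=e^{-\theta/m}$ and the independent innovations $\zeta_j$ have variance $\kappa=b/m+O(m^{-2})$. For $k\le L$ put

$$\tilde s_k=\sum_{i\le k}a_i\rho^{k-i}=s_k+O(1/r).$$

For $j\ge L$, the contribution of $U$ to $e_j$ is $\sum_{k<L}\tilde s_k\zeta_{j-k}$ plus an independent remainder. Dropping this remainder and $S$ gives, uniformly in $L\le j<m$,

$$v_j\ge1+\sum_{k<L}(a_{k+1}^2+bs_k^2/m)+o(1/r). \tag{D.4}$$

There is equality in (D.4) if $s_k=0$ for all $k\ge L$. In that case the remainder is $\tilde s_LU_{j-L}$, which has variance $O(1/m)$, and $S$ contributes

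$$-\sum_{k,l\le L}a_ka_l\{C_0(0)-C_0((k-l)/m)\}=o(1/r).$$

The sum in (D.4) is $O(1/r)$. Taking logarithms in (D.3) and (D.4), we obtain

$$\sum_{j<m}\log v_j\ge\sum_{k<L}\{ma_{k+1}^2+W(s_k)\}+o(r), \tag{D.5}$$

with equality in the same case.

*Upper bound for the minimum.* Let $x(t)$ be continuous and piecewise continuously differentiable, with $x(0)=1$ and $x(t)=0$ for $t\ge K$. Define a filter by $s_k=x(k/r)$. It satisfies (D.2) and gives equality in (D.5), so

$$r^{-1}\sum_{j<m}\log v_j\to\int_0^\infty\{x'(t)^2+W(x(t))\}\,dt.$$

Let $x$ solve $x'=-W(x)^{1/2}$ until it reaches $\delta>0$, and then fall linearly to zero in unit time, with $K$ chosen accordingly. The integral is at most $2F(1)+O(\delta^2)$. Letting $\delta\to0$ gives the upper bound in the first limit of (D.1).

*Lower bound for the minimum.* Take optimal filters. By the preceding step, $\sum\log v_j\le Cr$, where $C$ does not depend on $K$. The measurement errors give $v_j\ge1$ for all $j$, and $v_j\ge1+\sum_{k=1}^La_k^2$ for $j\ge L$. Thus (D.2) holds for every fixed $K$.

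By (D.5), for large $m$ some $k^*<L$ has $W(s_{k^*})\le(C+1)/K$. Hence $|s_{k^*}|\le\delta_K$, where $\delta_K\to0$ as $K\to\infty$. It follows that

$$\sum_{k<L}\{ma_{k+1}^2+W(s_k)\}\ge2r\sum_{k<k^*}|s_{k+1}-s_k|\,W(s_k)^{1/2}\ge2r\{F(1)-F(\delta_K)-o(1)\}.$$

The last step uses the bounded total variation of $(s_k)_{k\le L}$, its vanishing increments, and the uniform continuity of $W^{1/2}$ on bounded sets. Letting $m\to\infty$ and then $K\to\infty$ proves the first limit in (D.1).

*The true innovation variances.* Conditioning on $S$ and on an infinite past of $U_j+\xi_j$ can only reduce the prediction variance. Hence $\sigma_j^2\ge1+p$, where $p\ge0$ solves the steady-state Kalman equation $p=\rho^2p/(1+p)+\kappa$. Equivalently,

$$p^2+(1-\rho^2-\kappa)p=\kappa,$$

so $rp\to\sqrt b$. Thus $\liminf r^{-1}\sum q_j\ge\sqrt b$.

For the reverse inequality, first predict $y_j$ by the mean of its last $\lfloor\sqrt r\rfloor$ predecessors. This shows that $q_j=o(1)$ uniformly in $j\ge\sqrt r$. Since $0\le q_j\le\log(1+\tau)$, we have $\sum_{j<L}q_j=o(r)$.

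For $j\ge L$, use $q_j\le\log v_j$ with the filters $s_k=x(k/r)$ above. The equality case of (D.4) gives

$$\limsup r^{-1}\sum_{j<m}q_j\le\int_0^\infty(x'^2+bx^2)\,dt.$$

The right side can be made arbitrarily close to $\sqrt b$. If $b>0$, truncate $e^{-\sqrt b\,t}$ as before. If $b=0$, take $x(t)=\max(1-t/K,0)$ with $K$ large. This proves the second limit in (D.1), and hence (5.2). ∎
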